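# ON THE COMPLEXITY OF THE EIGENVALUE PROBLEM WITH ENTRYWISE BACKWARD ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call $\hat A$ an *$\varepsilon$-perturbation* of an $n\times n$ matrix $A$ if $|\hat a_{ij}-a_{ij}|\le\varepsilon|a_{ij}|$ for all $i,j$. We give a deterministic algorithm which, for an arbitrary complex floating-point matrix $A$, finds an $\varepsilon$-perturbation $\hat A$ and computes all eigenvalues of $\hat A$, however small, to relative error $\varepsilon$. For each nonzero eigenvalue of $\hat A$ it also computes every entry of a left and a right eigenvector to relative error $\varepsilon$. The running time is polynomial in $n$, $\log(1/\varepsilon)$, and the number of bits of the exponents. Real matrices stay real and Hermitian matrices stay Hermitian. The eigenvalue result extends to regular pencils, and to floating-point combinations of integer rank-one matrices, such as weighted Laplacians. The method replaces the single diagonal similarity of matrix balancing by a short list of two-sided scalings.

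**Keywords:** Matrix Balancing, Eigenvalue Problems, Componentwise Backward Error, High Relative Accuracy, Assignment Problem, Polynomial-time Solvability.

## 1. Introduction.

An $n\times n$ complex matrix $\hat A$ is called an *$\varepsilon$-perturbation* of $A$ if

$$|\hat a_{ij}-a_{ij}|\le\varepsilon|a_{ij}|,\qquad i,j=1,\dots,n. \tag{1.1}$$

This is the error made when $A$ is stored in floating point. It preserves zero entries and is invariant under diagonal scaling. General eigenvalue algorithms guarantee only that $\|\hat A-A\|\le\varepsilon\|A\|$. For this reason Osborne [21] proposed to *balance* $A$ first, that is, to minimize the norm of $XAX^{-1}$ over diagonal matrices $X$.

Kalantari, Khachiyan, and Shokoufandeh [17] proved that balancing takes polynomial time. Let $v$ be the least modulus of a nonzero entry divided by the sum of the moduli. Their count of arithmetic operations depends on $v$ only through $\log\log(1/v)$, which is the length of a floating-point exponent. Faster balancing algorithms have since been found or analyzed [3, 5].

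Balancing, however, does not secure the accuracy for which it was introduced. For small $t>0$ the matrix

$$A=\begin{pmatrix}1&t\\ t&0\end{pmatrix}$$

is balanced, and no similarity reduces its Frobenius norm. Its eigenvalue near $-t^2$ changes by a relative amount $O(\varepsilon)$ under (1.1). An error of size $\varepsilon\|A\|$ in the zero entry destroys that eigenvalue once $t^2<\varepsilon$. Balancing can even make eigenvalues less accurate [26].

We ask whether the eigenvalue problem itself can be solved with the backward error (1.1), at a cost polynomial in $\log\log(1/v)$.

**Definition 1.** A nonzero *floating-point number* is written $f2^w$. The exponent $w$ is an integer given in binary. The mantissa $f$ has dyadic rational real and imaginary parts, and $1/4\le|f|\le1$. We denote by $\ell\ge1$ a bound on the number of bits of the input exponents.

**Definition 2.** A number $\tilde x$ approximates $x$ *to relative error $\varepsilon$* if $|\tilde x-x|\le\varepsilon|x|$. In particular, zero must be reported exactly. Lists of eigenvalues are compared with multiplicities, after a suitable pairing.

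After $A$ is divided by a power of two, $\ell=O(\log\log(4/v))$. Throughout, $n\ge2$, $0<\varepsilon\le1/2$, logarithms are binary, and $\tilde O$ hides factors polynomial in the logarithm of its argument. Our algorithms read only leading digits of the mantissas, and they describe $\hat A$ by the rational multipliers $\hat a_{ij}/a_{ij}$.

Our main result is the following (Theorems 5 and 6).

*Let $A$ be any $n\times n$ complex floating-point matrix. In $\tilde O(n^6\log(1/\varepsilon)+n^4\ell)$ bit operations, a deterministic algorithm finds an $\varepsilon$-perturbation $\hat A$ and computes all its eigenvalues to relative error $\varepsilon$. In time polynomial in $n$, $\log(1/\varepsilon)$ and $\ell$, it can also choose $\hat A$ so that each nonzero eigenvalue has one-dimensional left and right eigenspaces, and compute every entry of vectors spanning them to relative error $\varepsilon$. The matrix $\hat A$ is real if $A$ is real, and Hermitian if $A$ is Hermitian.*

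One matrix $\hat A$ accounts for the whole output. So whatever part of this output the entries of $A$ determine to high relative accuracy is computed to high relative accuracy, and the algorithm need not know why it is well determined.

To our knowledge no earlier polynomial-time algorithm has this guarantee for general matrices, even symmetric ones. Exact arithmetic takes time polynomial in $\log(1/v)$, which is exponential in $\ell$. The algorithm of Banks, Garza-Vargas, Kulkarni, and Srivastava [2] and the deterministic regularization of Colbrook [6] are normwise. High relative accuracy is known for special classes, including bidiagonal matrices [9], scaled well-conditioned positive definite matrices [10], and matrices with an accurate rank-revealing factorization [8].

The input model of Definition 1 is Demmel's long exponent model [7]. Without a backward error, no polynomial-time algorithm is known in this model even for the determinant of a general matrix to relative error $1/2$ (see Remark 3).

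The closest earlier work is that of Murota [19] and of Akian, Bapat, and Gaubert [1]. For entries that behave like powers of a small parameter, with generic coefficients, assignment problems give the leading exponents of the eigenvalues. The associated scaling is used in Gaussian elimination [20]. Using different scalings for different parts of the spectrum is established for scalar and matrix polynomials [14, 23, 25], with errors measured against the sizes of the coefficients. We use these ideas. What is new here is the deterministic construction of a quantitatively generic matrix within (1.1), the treatment of eigenvectors, and the resulting complexity bounds.

These are complexity results. We use mantissas of $\tilde O(n\log(1/\varepsilon))$ bits for eigenvalues, and the polynomial bound for eigenvectors has high degree. We do not treat eigenvectors for the eigenvalue zero.

Section 2 shows that at most $n+1$ scalings determine the characteristic polynomial up to errors that are small against a combinatorial upper bound. Section 3 shows that such errors are harmless when the bound is nearly attained. Section 4 constructs an $\varepsilon$-perturbation for which it is nearly attained. Section 5 perturbs further, to control cancellation in the eigenvectors. Section 6 assembles the complexity results.

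## 2. Scalings and Bounds on the Characteristic Polynomial.

We work with a pencil $zB-A$. The ordinary eigenvalue problem is the case $B=I$.

Each nonzero entry of $A$ or $B$ is called a *term*. A term $e$ has a position $(i,j)$ and a degree $d_e$, which is $0$ for $A$ and $1$ for $B$. Its value $f_e2^{w_e}$ is $-a_{ij}$ or $b_{ij}$. For a vector $y$ of *multipliers*, let $P_y(z)$ be the pencil in which each term $e$ is multiplied by $y_e$.

An *assignment* is a set $S$ of $n$ terms in distinct rows and distinct columns. Write $w(S)=\sum_{e\in S}w_e$ and $d(S)=\sum_{e\in S}d_e$. Then

$$p_y(z)=\det P_y(z)=\sum_S\pm\,2^{w(S)}z^{d(S)}\prod_{e\in S}f_ey_e=\sum_kc_k(y)z^k. \tag{2.1}$$

We assume that an assignment exists. This holds for every regular pencil, meaning one with $\det(zB-A)\not\equiv0$. Let $k_-$ and $k_+$ be the least and greatest values of $d(S)$. Define

$$T(t)=\max_S\,\bigl(w(S)+t\,d(S)\bigr),\qquad \tau(\rho)=2^{T(\log\rho)},\qquad W_k=\min_t\,\bigl(T(t)-kt\bigr),$$

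where $\rho>0$ and $k_-\le k\le k_+$. Thus

$$w(S)\le W_{d(S)},\qquad 2^{W_k}\rho^k\le\tau(\rho). \tag{2.2}$$

We use the Hungarian method [24, Chapter 17]. For an integer $t$ it finds, in $O(n^3)$ additions and comparisons, an assignment attaining $T(t)$ and integers $\alpha_i,\beta_j$ such that

$$w_e+td_e\le\alpha_i+\beta_j\ \text{ for each term $e$ at }(i,j),\qquad \sum_i\alpha_i+\sum_j\beta_j=T(t). \tag{2.3}$$

**Lemma 1.** *In $\tilde O(n^4\ell)$ bit operations one can find a set $\mathcal K$ containing $k_-$ and $k_+$, and assignments $S_k$ for $k\in\mathcal K$, such that $d(S_k)=k$, $w(S_k)=W_k$, and*

$$\tau(\rho)=\max_{k\in\mathcal K}2^{W_k}\rho^k\qquad\text{for all }\rho>0. \tag{2.4}$$

**Proof.** This is the method of Eisner and Severance [11]. Solving at $t=\pm(2n2^\ell+1)$ gives supporting lines of the convex function $T$ with slopes $k_\pm$.

Given two supporting lines of different slopes, solve at their intersection, after clearing its denominator, which is at most $n$. If $T$ equals their common value there, then $T$ is the maximum of the two lines between their points of contact. Otherwise we obtain a supporting line whose slope lies strictly between theirs, and we continue on both sides. The slopes are integers in $[0,n]$, so $O(n)$ problems are solved. Each assignment found is optimal for some $t$, and hence has $w(S)=W_{d(S)}$. □

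**Theorem 1.** *After a preprocessing step of $\tilde O(n^4\ell)$ bit operations, the following holds. Given $y$ with $\|y\|_\infty\le2$, an index $k\in[k_-,k_+]$, and $N\ge n\log n$, one can compute $c_k(y)$ with error at most $2^{W_k-N}$ in $\tilde O(n^3N+n^2\ell)$ bit operations.*

**Proof.** The function $T(t)-kt$ is known from Lemma 1 and has Lipschitz constant at most $n$. For each $k$, the preprocessing finds an integer $t$ with $T(t)-kt\le W_k+n$, together with the numbers in (2.3). Put

$$M(z)=\operatorname{diag}(2^{-\alpha_i})\,P_y(2^tz)\,\operatorname{diag}(2^{-\beta_j}).$$

Both coefficient matrices of $M$ have entries of modulus at most $2$. The coefficient of $z^k$ in $\det M(z)$ is $2^{kt-T(t)}c_k(y)$. It therefore suffices to compute this coefficient with absolute error $2^{-N-n}$.

Use fixed-point arithmetic with $N'$ fractional bits. Reduce $M$ to Hessenberg-triangular form by $O(n^2)$ plane rotations of determinant one [18]. Rotations preserve the Frobenius norm. Hence the computed pencil has the same determinant as some pencil within $n^{O(1)}2^{-N'}$ of $M$. Each coefficient of the determinant is a sum of at most $(2n)^n$ products of $n$ entries, so it changes by at most $n^{O(n)}2^{-N'}$.

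Now compute the leading principal minors of the reduced pencil, as polynomials in $z$, by expanding each along its last column. This takes $O(n^3)$ operations and no divisions. Magnitudes and error amplification are bounded by $n^{O(n)}$. Thus $N'=N+O(n\log n)$ suffices. □

**Remark 1.** Suppose $B=I$ and $t$ is so large that the terms of $I$ form an optimal assignment. Then $\alpha_i+\beta_i=t$, and (2.3) describes a diagonal similarity that brings every entry of $A$ down to at most $2^t$. When $|A|$ can be balanced, balancing does the same up to a factor $n^2$, since it minimizes the sum of the entries [17]. So balancing corresponds to the last linear piece of $T$. The other pieces supply the scalings needed for the smaller eigenvalues.

## 3. A Sensitivity Theorem for the Zeros.

Let $g(z)=\sum_kg_kz^k=cz^{r}\prod_j(z-\lambda_j)$ be a nonzero polynomial of degree at most $n$, with all $\lambda_j\ne0$. Put

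$$|g|_\rho=\sum_k|g_k|\rho^k,\qquad M_\rho(g)=|c|\rho^{r}\prod_j\max(\rho,|\lambda_j|).$$

Jensen's formula gives the first of the following inequalities, and expanding the product gives the second:

$$M_\rho(g)\le|g|_\rho\le2^nM_\rho(g). \tag{3.1}$$

The next theorem is a variant of a classical result of Ostrowski. It requires no separation of the zeros.

**Theorem 2.** *Suppose that $|\tilde g-g|_\rho\le\theta|g|_\rho$ for all $\rho>0$, where $\theta<(\varepsilon/32n)^n$. Then $\tilde g$ has the same degree as $g$, and its zeros approximate those of $g$ to relative error $\varepsilon$.*

**Proof.** Let $g_s=g+s(\tilde g-g)$ for $0\le s\le1$. Letting $\rho\to\infty$ and $\rho\to0$ shows that all $g_s$ have the same degree and the same order of vanishing at $0$.

Put $\delta=\varepsilon/(8n)$ and consider the open discs $|z-\lambda_j|<\delta|\lambda_j|$. If $z\ne0$ lies in none of them, then $|z-\lambda_j|\ge(\delta/2)\max(|z|,|\lambda_j|)$ for every $j$. By (3.1),

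$$|g(z)|\ge(\delta/2)^nM_{|z|}(g)\ge(\delta/4)^n|g|_{|z|}>|\tilde g(z)-g(z)|.$$

So the nonzero zeros of $g_s$, which move continuously, stay in the union of the discs. If the zero starting at $\lambda_j$ ends at $z$, then $z/\lambda_j$ is a product of at most $2n$ factors $(1+u)^{\pm1}$ with $|u|<\delta$. Hence $|z/\lambda_j-1|\le(1-\delta)^{-2n}-1\le\varepsilon$. □

We also need to find zeros when the coefficients have long exponents. We cut the Newton polygon into pieces (compare [15]) and apply the following theorem of Pan [22].

*Let $G$ have degree $d$, leading coefficient $c$, and all zeros in the unit disc, and let $b\ge d\log d$. In $\tilde O(db)$ bit operations one can compute $\zeta_1,\dots,\zeta_d$ with $|G-c\prod_j(z-\zeta_j)|_1\le2^{-b}|G|_1$.*

**Lemma 2.** *Let $g\ne0$ have degree at most $n$ and floating-point coefficients with $\ell$-bit exponents. Its zeros can be computed to relative error $\varepsilon$ in $\tilde O(n^4\log(1/\varepsilon)+n^2\ell)$ bit operations.*

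**Proof.** We may assume $g_0\ne0$. Let $\phi(k)$ be the least concave majorant of the exponents of the nonzero coefficients. Then $|g_k|\le2^{\phi(k)}$ for all $k$, and $|g_k|\ge2^{\phi(k)}/4$ at the vertices of $\phi$. It follows that $2^{\phi(k)}\rho^k\le4|g|_\rho$ for all $k$ and $\rho$.

Let $R$ be a large constant multiple of $n\log(n/\varepsilon)$. Let $0=k_0<\dots<k_m=\deg g$ consist of the two endpoints and the vertices where the slope of $\phi$ drops by at least $R$. Put

$$G_i(z)=\sum_{k=k_{i-1}}^{k_i}\frac{g_k}{g_{k_{i-1}}}\,z^{k-k_{i-1}}.$$

Expand $g_0G_1\cdots G_m$ into at most $2^n$ products, taking one monomial from each factor. Call a product *greedy* if it takes a nonconstant monomial from a factor only after taking the leading monomials from all earlier factors. For each $k$ there is exactly one greedy product of degree $k$, and it equals $g_kz^k$.

The coefficient of any product of degree $k$ has modulus at most $4^m2^{\phi(0)+\Sigma}$, where $\Sigma$ is the sum of the $k$ slopes $\phi(j)-\phi(j-1)$ that it uses. A nongreedy product uses a slope from a later piece and omits one from an earlier piece. Exchanging them gains at least $R$, so $\phi(0)+\Sigma\le\phi(k)-R$. Therefore

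$$|g-g_0G_1\cdots G_m|_\rho\le4\cdot8^n2^{-R}|g|_\rho .$$

By Theorem 2, the zeros of the $G_i$ approximate those of $g$ to relative error $\varepsilon/3$.

For each $i$, rescale $z$ by a power of two so that the slopes of the $i$-th piece lie in $[3,nR+4]$. The leading coefficient of $G_i$ now exceeds the sum of the moduli of the others, so the zeros lie in the unit disc. Both extreme coefficients have modulus at least $1$, and $|G_i|_1\le2^{O(n^2R)}$. Since $|G_i|_\rho\ge\max(1,\rho^{\deg G_i})$, Pan's theorem with $b=O(n^2R)$ gives a factorization that satisfies the hypothesis of Theorem 2 with $\varepsilon/3$. The total cost is $\tilde O(n^3R+n^2\ell)$. □

**Definition 3.** The *test polynomials* of a pencil are $h_k(y)=2^{-W_k}c_k(y)$ for $k\in\mathcal K$. For $0<\eta\le1$, a vector $y$ is *$\eta$-regular* if $\|y\|_\infty\le2$ and $|h_k(y)|\ge\eta$ for all $k\in\mathcal K$.

The test polynomials have degree at most $n$. There are at most $(2n)^n$ assignments, so $|h_k(y)|\le(4n)^n$ when $\|y\|_\infty\le2$. If $y$ is $\eta$-regular, then (2.1) and (2.4) give

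$$\eta\,\tau(\rho)\le|p_y|_\rho\le(4n)^n\tau(\rho). \tag{3.2}$$

In that case the pencil $P_y$ has exactly $k_-$ zero eigenvalues and $n-k_+$ infinite ones.

**Corollary 1.** *If $y$ is $\eta$-regular, the zeros of $p_y$ can be computed to relative error $\varepsilon$ in $\tilde O(n^4(N+\ell))$ bit operations, where $N=\log(1/\eta)+n\log(n/\varepsilon)$.*

**Proof.** Use Theorem 1 to compute each $c_k(y)$, $k_-\le k\le k_+$, with error $2^{W_k-N'}$. By (2.2) and (3.2), the resulting polynomial $\tilde p$ satisfies

$$|\tilde p-p_y|_\rho\le(n+1)2^{-N'}\eta^{-1}|p_y|_\rho .$$

With $N'=O(N)$, apply Theorem 2 and then Lemma 2, each with $\varepsilon/3$. □

## 4. Construction of a Regular Perturbation.

We consider three cases, each with its own set of *admissible* multiplier vectors.

(a) For a general pencil, all real vectors are admissible.

(b) For $B=I$, the admissible vectors are real and equal $1$ on the terms of $I$.

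(c) For $B=I$ and $A$ Hermitian, they equal $1$ on the terms of $I$, satisfy $y_{ji}=\overline{y_{ij}}$ on the terms of $A$, and are real if $A$ is real. Here $a_{ij}$ and $a_{ji}$ are stored with the same exponent.

Each of these sets is convex and contains the all-ones vector $\mathbf 1$.

In cases (b) and (c), let $q_{ij}(z)$ be the cofactor of position $(i,j)$ in $P_y(z)$. Up to sign, it is the determinant of a pencil of order $n-1$. We call it *active* if that pencil has an assignment. An inactive cofactor vanishes for all $y$, and $q_{ii}$ is always active. Sections 2 and 3 apply to each active cofactor.

**Theorem 3.** *In each of the cases (a)–(c), one can compute an admissible rational $\eta$-regular vector $y$ with*

$$\|y-\mathbf 1\|_\infty\le\varepsilon,\qquad \log(1/\eta)=O\bigl(n\log^2n+n\log(1/\varepsilon)\bigr),$$

*deterministically, in $\tilde O(n^6\log(1/\varepsilon)+n^4\ell)$ bit operations. In cases (b) and (c), polynomial time suffices to make $y$ also $\eta$-regular for all active cofactors.*

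The term $n\log(1/\varepsilon)$ cannot be removed. Let $A$ be the all-ones matrix and $B=I$, so that $h_0(y)=\pm\det\hat A$. Subtracting the first row from the others gives $|\det\hat A|\le2\,n!\,(2\varepsilon)^{n-1}$ for every $\varepsilon$-perturbation $\hat A$.

The proof uses two lemmas. The first gives a good vector for each test polynomial separately, possibly far from $\mathbf 1$. The second lets us combine these vectors and then return to a neighborhood of $\mathbf 1$.

**Lemma 3.** *For each test polynomial $h_k$, of the pencil or of an active cofactor, one can construct from $S_k$ an admissible $y$ with entries in $\{0,1,\pm\sqrt{-1}\}$ such that $|h_k(y)|\ge4^{-n}$.*

**Proof.** In case (a), take the indicator vector of $S_k$. Only the summand $S_k$ survives in (2.1).

In case (b), also put $1$ on all terms of $I$. All assignments of degree $k$ contain the same number of terms of $A$, and each is determined by those terms. So again only $S_k$ contributes to $c_k(y)$.

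In case (c), view the terms of $A$ in $S_k$ as arcs on $\{1,\dots,n\}$. They form vertex-disjoint circuits, loops included. For a cofactor $q_{ij}$ with $i\ne j$, there is also a path from $j$ to $i$, disjoint from the circuits. Exactly $k$ further vertices carry terms of $I$.

Replace each even circuit of length at least four by the heavier of its two perfect matchings, with each edge used in both directions. This does not decrease $w(S_k)$. Put $y=1$ on the resulting arcs, on their reversals, and on the terms of $I$, and put $y=0$ elsewhere.

The perturbed matrix is now block diagonal, with one block for each circuit, one for the path if there is one, and a zero block. The corner cofactor of the tridiagonal path block is, up to sign, the product of the entries along the path. Hence $c_k(y)$ is, up to sign, this product times the determinants of the circuit blocks.

Let $\pi$ be the product of the entries around a circuit. Its block has determinant $\pm\pi$ if the length is one or two, and $\pm2\operatorname{Re}\pi$ if the length is odd and at least three. For real $A$ we have $|2\operatorname{Re}\pi|\ge|\pi|$. For complex $A$ we ensure this inequality by multiplying, if necessary, one arc by $\sqrt{-1}$ and its reversal by $-\sqrt{-1}$. Thus $|c_k(y)|\ge4^{-n}2^{W_k}$. □

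**Lemma 4.** *Let $\psi_1,\dots,\psi_K$ be nonzero complex polynomials of degree at most $n$. Let $J\ge nK$ and $0<\delta\le1$. At one of the points $s=j\delta/J$, $j=0,\dots,J$, we have*

$$|\psi_i(s)|\ge\Bigl(\frac{\delta}{3J}\Bigr)^n\max_{[0,1]}|\psi_i|,\qquad i=1,\dots,K.$$

**Proof.** The $J+1$ open discs of radius $\delta/(2J)$ about these points are disjoint. One of them, with center $s$, contains no zero of any $\psi_i$. For each zero $\zeta$ and each $s'\in[0,1]$,

$$|s'-\zeta|\le|s-\zeta|+1\le(3J/\delta)|s-\zeta|.$$

Multiply over the zeros of $\psi_i$. □

**Proof of Theorem 3.** There are $K\le n+1$ test polynomials, or $K\le2n^3$ if the cofactors are included. Let $J$ be the least power of two with $J\ge nK$. Begin with $K$ groups, each consisting of one polynomial and its vector from Lemma 3. In each round, merge the groups in pairs as follows.

Suppose two groups have vectors $y'$ and $y''$, and each of their polynomials has modulus at least $\eta'$ at the vector of its own group. Restrict these polynomials to the segment $(1-s)y'+sy''$. By Lemma 4 with $\delta=1$, at some grid point all of them have modulus at least $(3J)^{-n}\eta'$. Evaluate them on the grid with error at most a quarter of this number, and select the point where the least computed modulus is largest. There all true moduli are at least $(3J)^{-n}\eta'/2$. This point becomes the vector of the merged group.

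After $\lceil\log K\rceil$ rounds a single vector $y^*$ remains. Perform one more search on the segment $(1-s)\mathbf 1+sy^*$, taking for $\delta$ the power of two in $(\varepsilon/4,\varepsilon/2]$. The resulting $y$ is admissible by convexity, and $\|y-\mathbf 1\|_\infty\le2\delta\le\varepsilon$. It is $\eta$-regular with

$$\eta=4^{-n}\delta^n\bigl(2(3J)^n\bigr)^{-\lceil\log K\rceil-1}.$$

In each round, each polynomial is restricted to one segment. Evaluate it by Theorem 1 at $n+1$ equally spaced points and obtain the grid values by interpolation, which amplifies errors by at most $n^{O(n)}$. For $K\le n+1$ this makes $O(n^2\log n)$ calls to Theorem 1, with $N=O(\log(1/\eta))$. These calls and the preprocessing dominate the cost. With the cofactors included, the cost is still polynomial. □

**Remark 2.** Randomization saves a factor $n$ in cases (a) and (b). Draw the free multipliers independently and uniformly from $[1-\varepsilon,1]$. Each $h_k$ is homogeneous in them and affine in each one. Condition on those outside $S_k$ and expose the rest one at a time, using $\Pr(|as+b|<r|a|)\le2r/\varepsilon$. For $r\le1$ this shows that $y$ is $(r/4)^n$-regular except with probability $2n(n+1)r/\varepsilon$. Corollary 1 then gives the eigenvalues in $\tilde O(n^5\log(1/\varepsilon)+n^4\ell)$ bit operations, with probability at least $1-\varepsilon/n$. Similar estimates for entrywise random determinants appear in [4].

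## 5. Separation of the Eigenvalues from the Zeros of the Cofactors.

In this section $B=I$, we are in case (b) or (c), and $p=p_y$. By a *root* we mean a nonzero zero, counted with multiplicity.

At an eigenvalue $\lambda$, the numbers $q_{i1}(\lambda),\dots,q_{in}(\lambda)$ form an eigenvector unless they all vanish. To compute them to small relative error, we must keep $\lambda$ away from the roots of these cofactors. This cannot be done for all $i$, as diagonal matrices show. We arrange it for one index $i$, which depends on $\lambda$.

**Theorem 4.** *In time polynomial in $n$, $\log(1/\varepsilon)$ and $\ell$, one can deterministically find an admissible rational $y$ with $\|y-\mathbf 1\|_\infty\le\varepsilon$, and numbers $\mu,\gamma\ge\varepsilon^{\mathrm{poly}(n)}$, such that:*

(i) *$y$ is $\mu$-regular for $p$ and for all active cofactors;*

(ii) *for each root $\lambda$ of $p$ there is an index $i$ such that $|\zeta-\lambda|>\gamma|\lambda|$ for every root $\zeta$ of every active cofactor $q_{ij}$ or $q_{ji}$, $j=1,\dots,n$.*

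**Lemma 5.** *Let $g$ be $p$ or an active cofactor, and let $y$ be $\eta$-regular for $g$. The $j$-th largest modulus of a root of $g$ lies within a factor $C/\eta$ of a number independent of $y$, where $C=(8n)^n$.*

**Proof.** Order the roots by decreasing modulus, and let $c$ be the leading coefficient. For $k_-\le k\le k_+$,

$$\inf_\rho\rho^{-k}M_\rho(g)=|c|\prod_{j\le k_+-k}|\lambda_j|,\qquad \inf_\rho\rho^{-k}\tau(\rho)=2^{W_k}.$$

By (3.1) and (3.2), the ratio of these two quantities lies between $2^{-n}\eta$ and $(4n)^n$. Divide the estimates for consecutive values of $k$. □

**Proof of Theorem 4.** Apply Theorem 3 with $\varepsilon/3$, cofactors included. Let $A'$ be the perturbed matrix and let $\eta_0\le\varepsilon$ be its regularity bound. We search among the matrices

$$\hat A(\xi)=\Xi A'\Xi,\qquad \Xi=\operatorname{diag}(\xi),\qquad \xi\in[1,1+\varepsilon/8]^n .$$

All of them are admissible $\varepsilon$-perturbations of $A$.

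*Step 1: dependence on one coordinate.* We have $zI-\hat A(\xi)=\Xi(z\Xi^{-2}-A')\Xi$, and $\xi_i$ occurs in the middle factor only at position $(i,i)$. So if $\xi_i$ is replaced by a nonzero complex number $\xi_i'$, the roots of $q_{ij}$ and $q_{ji}$ do not move. Also $q_{ii}$ is independent of $\xi_i$, and $p-zq_{ii}$ is proportional to $\xi_i^2$. Hence $p$ becomes

$$p+u\,(p-zq_{ii}),\qquad u=(\xi_i'/\xi_i)^2-1. \tag{5.1}$$

*Step 2: a potential.* Let $\gamma\le1/(2n^4)$ be a power of two, to be fixed in Step 5. At $\xi=\mathbf 1$ there are at most $n^4$ ratios $\lambda/\zeta$, where $\lambda$ is a root of $p$ and $\zeta$ is a root of an active cofactor. Compute them by Corollary 1. Among the numbers $1+j\gamma$, $1\le j\le2n^4$, choose a set $\Omega$ of $n$ numbers at distance at least $\gamma/4$ from all these ratios.

Let $H(\xi)$ be the product of the test polynomials of $p$ and of all active cofactors. Define

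$$F(\xi)=H(\xi)^{n^5+1}\prod_{q}\ \prod_{\omega\in\Omega}\ \prod_{\zeta,\lambda}(\omega\zeta-\lambda). \tag{5.2}$$

Here $q$ runs over the active cofactors, $\zeta$ over the roots of $q$, and $\lambda$ over the roots of $p$, all taken at $\xi$. There are at most $n^5$ factors $\omega\zeta-\lambda$.

Write $p^\circ$ and $q^\circ$ for $p$ and $q$ divided by their respective powers $z^{k_-}$, and let $c$ be the leading coefficient of $q$. Since $p$ is monic, $c^{\deg p^\circ}\prod_{\zeta,\lambda}(\omega\zeta-\lambda)$ is the resultant of $q^\circ(z)$ and $p^\circ(\omega z)$. The coefficient $c$ is a constant multiple of a test polynomial, and at most $n^2$ copies of it are needed for each $q$. Thus $F$ is a constant times a product of test polynomials and these resultants. It is a polynomial in $\xi$, divisible by $H$, of degree at most some $D=\mathrm{poly}(n)$.

*Step 3: the size of the potential.* Let $\eta(\xi)$ be the minimum of $1$ and the moduli of the test polynomials. Let $\Delta(\xi)$ be the minimum of $1$ and the numbers $|\omega\zeta-\lambda|/\max(|\zeta|,|\lambda|)$, each of which is at most $3$.

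By Lemma 5, the product of the denominators $\max(|\zeta|,|\lambda|)$ over all factors of (5.2) lies within a factor $(C/\eta(\xi))^{n^5}$ of a constant $F_*$. Also $|H(\xi)|\le C^{2n^3}\eta(\xi)$. The choice of $\Omega$ gives $\Delta(\mathbf 1)\ge\gamma/16$. Consequently

$$|F(\xi)|\le2^{\mathrm{poly}(n)}F_*\,\eta(\xi)\Delta(\xi),\qquad |F(\mathbf 1)|\ge(\eta_0\gamma)^{\mathrm{poly}(n)}F_* .$$

So we can fix an integer $L=\mathrm{poly}(n)\log(1/(\eta_0\gamma))$ such that, throughout the box,

$$|F(\xi)|\le2^L\,\eta(\xi)\Delta(\xi)\,|F(\mathbf 1)|. \tag{5.3}$$

Put $\mu=2^{-L}$. By (5.3), wherever $|F(\xi)|\ge|F(\mathbf 1)|$, both $\eta(\xi)$ and $\Delta(\xi)$ are at least $\mu$.

At a rational point $\xi$ of the box we can therefore proceed as follows. Use Theorem 1 to certify either $\eta(\xi)<\mu$ or $\eta(\xi)\ge\mu/2$. In the second case, use Corollary 1 to do the same for $\Delta(\xi)$. If either is below $\mu$, then $|F(\xi)|<|F(\mathbf 1)|$. Otherwise the same two results give every factor of (5.2) to small relative error, and hence give $|F(\xi)|$ to within one percent. This takes time polynomial in $n$, $L$, $\ell$ and the length of $\xi$.

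*Step 4: ascent.* Put $d=\varepsilon/(8(L+1))$ and start at $\xi=\mathbf 1$. Examine the points obtained by adding $dj/D$ to one coordinate, for $j=1,\dots,D$. Move to such a point if its computed value of $|F|$ is at least $2.5$ times the current one.

Each move at least doubles $|F|$. By (5.3) there are at most $L$ moves, so all points examined lie in the box. At the final point $\xi$, statement (i) holds, and every point examined from $\xi$ has $|F|\le3|F(\xi)|$.

Fix $i$, let $\mathbf e_i$ be the $i$-th unit vector, and put $\psi(s)=F(\xi+ds\,\mathbf e_i)/F(\xi)$. Then $\psi(0)=1$ and $|\psi(j/D)|\le3$ for $j=0,\dots,D$. By Lagrange interpolation, $|\psi|_1\le E:=3(D+1)(2D)^D$. So $\psi$ has no complex zero with $|s|\le1/(2E)$.

Put $d'=d/(2E)$. Every complex $u$ with $|u|\le d'/2$ arises in (5.1) from some $\xi_i'$ with $|\xi_i'-\xi_i|\le d'$. None of the resultants in Step 2 vanishes at such a point. Let $\zeta$ be a root of an active cofactor in row $i$ or column $i$. It does not move with $\xi_i$, so the polynomial (5.1) is nonzero at $z=\omega\zeta$ for all $|u|\le d'/2$. This gives $|p-zq_{ii}|\le(2/d')|p|$ at that point, and hence

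$$|z\,q_{ii}(z)|\le(3/d')\,|p(z)|\qquad\text{for }z=\omega\zeta,\ \omega\in\Omega. \tag{5.4}$$

*Step 5: proof of (ii).* Suppose that (ii) fails for a root $\lambda$. Then for every $i$ there is a root $\zeta_i$, of an active cofactor in row $i$ or column $i$, with $|\zeta_i-\lambda|\le\gamma|\lambda|$.

Let $\mathcal D$ be the closed disc with center $\lambda$ and radius $5n^4\gamma|\lambda|$. For each $i$, the $n$ points $\omega\zeta_i$ lie in $\mathcal D$, have modulus at least $|\lambda|/2$, and are at least $\gamma|\lambda|/2$ apart. The polynomial $q_{ii}$ has degree $n-1$, so we may interpolate it at these points. By (5.4),

$$\max_{\mathcal D}|q_{ii}|\le n(20n^4)^{n-1}\,\frac{6}{d'|\lambda|}\,\max_{\mathcal D}|p| .$$

Now $p'=\sum_iq_{ii}$ and $p(\lambda)=0$. Therefore

$$\max_{\mathcal D}|p|\le5n^4\gamma|\lambda|\max_{\mathcal D}|p'|\le n^{O(n)}\,\frac{\gamma}{d'}\,\max_{\mathcal D}|p| .$$

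By the definitions of $d'$ and $L$, this implies

$$\varepsilon\le2^{Q(n)}\,\gamma\log\frac1{\eta_0\gamma}$$

for a fixed polynomial $Q$ that does not depend on $\gamma$. Take for $\gamma$ the largest power of two not exceeding $(\eta_02^{-Q(n)}/8)^2$. Then $\log(1/(\eta_0\gamma))\le2\log(1/\gamma)\le4/\sqrt\gamma$, so the right side is at most $\eta_0/2<\varepsilon$. This contradiction proves (ii).

With this choice, $\log(1/\gamma)$ and $L$ are at most $\mathrm{poly}(n)\log(1/\varepsilon)$, and the running time is polynomial. □

## 6. Polynomial Time Solvability of the Eigenvalue Problem.

Combining Theorem 3 with Corollary 1 gives our result on eigenvalues.

**Theorem 5.** *Let $zB-A$ be a regular $n\times n$ pencil with complex floating-point entries. In $\tilde O(n^6\log(1/\varepsilon)+n^4\ell)$ bit operations, a deterministic algorithm finds $\varepsilon$-perturbations $\hat A,\hat B$ such that $z\hat B-\hat A$ is regular, determines the number of its infinite eigenvalues, and computes all its finite eigenvalues to relative error $\varepsilon$. Real data stay real. If $B=I$ then $\hat B=I$, and if in addition $A$ is Hermitian, then so is $\hat A$.* □

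**Theorem 6.** *Let $A$ be any $n\times n$ complex floating-point matrix. In time polynomial in $n$, $\log(1/\varepsilon)$ and $\ell$, a deterministic algorithm finds an $\varepsilon$-perturbation $\hat A$ whose nonzero eigenvalues have one-dimensional eigenspaces. It computes to relative error $\varepsilon$ all eigenvalues of $\hat A$, and every entry of a left and a right eigenvector for each nonzero eigenvalue. The matrix $\hat A$ is real if $A$ is real, and Hermitian if $A$ is Hermitian.*

**Proof.** Take $\hat A$ from Theorem 4. By Theorem 1 and Corollary 1, compute the roots and leading coefficients of $p$ and of all active cofactors to relative error $\varepsilon'=\varepsilon\gamma/(100n)$.

For each root $\lambda$ of $p$, choose $i$ such that the computed roots of the active cofactors in row $i$ and column $i$ all have relative distance at least $\gamma/2$ from the computed $\lambda$. Such an $i$ exists by Theorem 4(ii). The true distances are then at least $\gamma|\lambda|/4$. For each of these cofactors,

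$$q(\lambda)=c\,\lambda^{k_-}\prod_\zeta(\lambda-\zeta).$$

Each difference is obtained with relative error at most $\varepsilon'(1+8/\gamma)\le\varepsilon/(10n)$. So $q(\lambda)$ is obtained to relative error $\varepsilon$. The inactive cofactors are exactly zero.

Since $q_{ii}(\lambda)\ne0$, the matrix $\lambda I-\hat A$ has rank $n-1$. The $i$-th column $(q_{ij}(\lambda))_j$ and the $i$-th row $(q_{ji}(\lambda))_j$ of its adjugate are the required eigenvectors. □

A Hermitian $\varepsilon$-perturbation of $\begin{pmatrix}0&A\\A^*&0\end{pmatrix}$ has the same block form. This gives the following consequence.

**Corollary 2.** *For any rectangular floating-point matrix $A$, a deterministic polynomial-time algorithm finds an $\varepsilon$-perturbation $\hat A$ and computes all its singular values to relative error $\varepsilon$. For each nonzero singular value it also computes every entry of a pair of unnormalized singular vectors to relative error $\varepsilon$.* □

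In many applications the data are not the entries. The data of a weighted Laplacian are its edge weights, and a perturbation should keep the row sums equal to zero. The eigenvalue result extends to all data that enter through matrices of rank one.

**Theorem 7.** *Let $u_e,v_e\in\mathbb Z^n$ and let $x_e$ be nonzero floating-point numbers, $e=1,\dots,m$. Consider either the matrix $\sum_ex_eu_ev_e^T$, or a regular pencil $\sum_ex_ez^{d_e}u_ev_e^T$ with $d_e\in\{0,1\}$. In time polynomial in the input length and $\log(1/\varepsilon)$, a deterministic algorithm finds real $y_e$ with $|y_e-1|\le\varepsilon$, and computes to relative error $\varepsilon$ all finite eigenvalues of the matrix or regular pencil with data $y_ex_e$.*

**Proof.** Consider first the pencil. Let $U$ and $V$ have columns $u_e$ and $v_e$, and write $x_e=f_e2^{w_e}$. Now call $S$ an assignment if it indexes a column basis of both $U$ and $V$. By the Cauchy–Binet formula, (2.1) holds with the signs replaced by the nonzero integers $g_S=\det U_S\det V_S$.

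We replace the Hungarian method by Frank's weighted matroid intersection algorithm [12]. Given integer weights $w_e+td_e$, it finds in polynomial time a common basis $S$ of maximum weight, and an integer splitting $w_e+td_e=w_e'+w_e''$. The set $S$ is a basis of $U$ of maximum $w'$-weight, and a basis of $V$ of maximum $w''$-weight. Thus Lemma 1 holds with a polynomial bound.

As in [13], we read the splitting as a scaling. Put

$$\tilde U=\operatorname{diag}(2^{-w_s'})_{s\in S}\;U_S^{-1}U\;\operatorname{diag}(2^{w_e'}).$$

If $(U_S^{-1}U)_{se}\ne0$, then exchanging $s$ for $e$ gives a basis, so $w_e'\le w_s'$. The entries of $\tilde U$ are therefore bounded in modulus by those of $U_S^{-1}U$, which have polynomial length. Define $\tilde V$ in the same way from $w''$. Then

$$\det\bigl(\tilde U\operatorname{diag}(y_ef_ez^{d_e})\tilde V^T\bigr)=2^{-T(t)}p_y(2^tz)/g_S .$$

Using this pencil as $M(z)$ proves Theorem 1 with a polynomial bound. Case (a) of Lemma 3 holds because $|g_S|\ge1$. The proofs of Theorem 3 and Corollary 1 use only these facts and the lower bound in (3.2), which is unchanged. This proves the statement for pencils.

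For the matrix $UXV^T$, with $X=\operatorname{diag}(x_e)$, the nonzero eigenvalues are those of $XV^TU$. The pencil $zI_m-XV^TU$ has the form just treated, with two rank-one terms in each row. An assignment takes one term from each row, so it is determined by its terms of degree zero. Case (b) of Lemma 3 therefore applies, and the identity is not perturbed. □

**Remark 3.** Removing the backward error from Theorem 5 would settle a well-known open problem, by an observation in the spirit of [7]. Consider an $n\times n$ matrix whose entries are integers or variables $X_1,\dots,X_m$. Substitute $X_k=2^{b(n+1)^{k-1}}$, where $2^b$ exceeds one plus the sum of the moduli of the coefficients of the determinant. The exponents have polynomial length, and the resulting matrix is singular exactly when the symbolic determinant vanishes identically. Eigenvalues of this matrix to relative error $1/2$ would decide which is the case. A deterministic polynomial-time test for symbolic determinants would imply new circuit lower bounds [16].
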